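# Norm And Spectral Radius Of Positive Definite Matrices, With Applications To Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a matrix positive definite if its Hermitian part is, with no symmetry assumed. Such a matrix $A$ of order $n$ is congruent to a diagonal matrix with entries $e^{i\phi_j}$, where $\pi/2>\phi_1\ge\dots\ge\phi_n>-\pi/2$. We prove that its spectral norm and spectral radius satisfy

$$\|A\|\le\rho(A)\,e^{m(A)},\qquad m(A)=\frac1n\sum_{j=1}^n\phi_j\cot\frac{(2j-1)\pi}{2n}.$$

In every complex congruence class the constant $e^{m(A)}$ is best possible up to the factor $\cos\theta$, where $\theta=\max|\phi_j|$. The same number controls principal pivoting and matrix square roots. For real $A$ it also controls the semidefinite linear complementarity problem with the map $AXA^t$. It gives the largest norm of the matrix sign function that solves this problem, up to factors depending only on $\theta$. It gives the Lipschitz constant of the solution map in the spectral norm, up to a factor $1+\log n$ and factors depending on $\theta$ and the extreme eigenvalues of $A+A^t$. Finally, we show that a bounded coercive form on a separable Hilbert space has Kato's square root property in every ambient Hilbert space if, and only if, its normalized imaginary part is a scalar plus a member of the Matsaev ideal.

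*Key words:* Positive definite matrices, phases, principal pivoting, semidefinite linear complementarity problem, square root problem.

## 1. Introduction

The positive definite matrices of complementarity theory need not be symmetric: one asks only that $x^tAx>0$ for $x\ne0$. Bhimashankaram, Parthasarathy, Murthy and Murthy [2] showed that much of the qualitative theory survives without symmetry. Principal pivots preserve semidefiniteness, even when the pivot block is singular. The semidefinite linear complementarity problem (SDLCP) for $L_A(X)=AXA^t$ is uniquely solvable for all data $Q$ exactly when $A$ or $-A$ is positive definite, and the rank of the solution is then the number of negative eigenvalues of $Q$. They solved this problem for order two and reduced the general case to a quadratic matrix equation. Balaji, Parthasarathy, Sampangi Raman and Vetrivel [1] showed that for $L_A$ Lipschitz continuity of the solution map implies unique solvability. Sivakumar [17] surveys other work on this map.

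The quantitative theory does not survive unchanged. If $A$ is symmetric positive definite, its norm equals its spectral radius and $\|A^{1/2}x\|^2=x^tAx$. Successive principal pivots move the basic solution in $A$-orthogonal directions, and the solutions of the SDLCP for $Q$ and $-Q$ have $A$-orthogonal ranges. All four statements fail without symmetry. In this article we show that one explicit number measures all four failures.

That number is built from the phases $\phi_1\ge\dots\ge\phi_n$ of $A$, which are its invariants under congruence (see [9, 18]). Our main result is that every complex matrix with positive definite Hermitian part satisfies

$$\|A\|\le\rho(A)\exp\Big(\frac1n\sum_{j=1}^n\phi_j\cot\frac{(2j-1)\pi}{2n}\Big).\tag{1}$$

The constant is best possible in each complex congruence class up to the factor $\cos\theta$, where $\theta=\max|\phi_j|$. A real matrix has phases $\pm\theta_1,\pm\theta_2,\dots$ with $\theta_1\ge\theta_2\ge\dots\ge0$, and the exponential in (1) is then within an absolute factor of

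$$\mu(A)=\exp\Big(\frac2\pi\sum_j\frac{\theta_j}{j}\Big).$$

If all $\theta_j$ equal $\theta$, this is of order $n^{2\theta/\pi}$. If they decay like a power of $j$, it is bounded independently of $n$. Thus the largest phase alone does not determine the loss.

The closest earlier work is the linear theory of Matsaev [14] and of Gohberg and Krein [6]; see also Kahan [10]. It bounds one Hermitian component of a triangular matrix in terms of the other, and it is what (1) reduces to for infinitesimal phases. The weights in (1) come from that theory. What is new, as far as we know, is that the same weights are correct for phases of any size. The upper bound rests on a majorization for the matrix logarithm. The lower bound carries the linear extremal problem to finite phases by the three lines theorem.

Elimination on nonsymmetric positive definite matrices was studied by Golub and Van Loan [7]. Feischl [4] bounded triangular factors, and the loss of orthogonality between successive steps, by a nontrivial power of $n$. Gantumur [5] made the exponent explicit. These two papers treat the wider class of bounded matrices with uniformly invertible leading blocks. For positive definite matrices we obtain a bound that is sharp, up to $\cos\theta$, in each complex congruence class.

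The comparison of $\|A^{1/2}x\|^2$ with the quadratic form of $A$ is the square root problem of Kato [11] and Lions [13]. McIntosh [15] showed that it can fail in infinite dimensions. We determine the forms for which it holds in every ambient space. The answer involves the Matsaev ideal, which plays the corresponding role for triangular factorization [6].

Section 2 contains the notation and two lemmas. Section 3 proves (1) and its sharpness, and treats square roots and principal pivots. Section 4 deals with the SDLCP, and Section 5 with forms on Hilbert space.

## 2. Notation and Preliminaries

Matrices are complex and of order $n$ unless we say otherwise. We write $\operatorname{Re}A=(A+A^*)/2$, $\operatorname{Im}A=(A-A^*)/2i$ and $A^{-*}=(A^*)^{-1}$. The spectral norm is $\|A\|$ and the spectral radius is $\rho(A)$. The symbols $\succ$ and $\succeq$ compare Hermitian matrices, whose eigenvalues are listed as $\lambda_1\ge\dots\ge\lambda_n$. We call $A$ *positive definite* if $\operatorname{Re}A\succ0$. The matrices $P^*AP$ with $P$ nonsingular are *congruent* to $A$. Logarithms and square roots are the principal ones.

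**Definition 1.** Let $A$ be positive definite, $H=\operatorname{Re}A$ and $K=H^{-1/2}(\operatorname{Im}A)H^{-1/2}$. The *phases* of $A$ are $\phi_j=\arctan\lambda_j(K)$. We put $\theta=\theta(A)=\max_j|\phi_j|$ and

$$m(A)=\sum_{j=1}^nw_j\phi_j,\qquad w_j=\frac1n\cot\frac{(2j-1)\pi}{2n}.$$

The weights decrease and satisfy $w_{n+1-j}=-w_j$. Also $1/x-2/\pi\le\cot x\le1/x$ on $(0,\pi/2]$. Hence

$$m(A)=\sum_{j\le n/2}w_j(\phi_j-\phi_{n+1-j}),\qquad \frac2\pi\Big(\frac1{2j-1}-\frac1n\Big)\le w_j\le\frac2{\pi(2j-1)}\quad(j\le n/2).\tag{2}$$

We use the following standard facts, in which $A$ is positive definite.

**Fact 1.** Since $A=H^{1/2}(I+iK)H^{1/2}$, the matrix $A$ is congruent to $e^{i\Phi}$ for every Hermitian $\Phi$ with eigenvalues $\phi_j$. By the Courant–Fischer theorem,
$$\phi_j=\max_{\dim E=j}\ \min_{0\ne x\in E}\arg x^*Ax .$$
In particular, congruent matrices have the same phases.

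**Fact 2.** The matrices $A^*$ and $A^{-1}$ are positive definite with phases $-\phi_j$, so they have the same $m$ and $\theta$ as $A$. Moreover
$$\operatorname{Re}(A^{-1})=H^{-1/2}(I+K^2)^{-1}H^{-1/2}\succeq\cos^2\theta\;H^{-1}.$$

**Fact 3.** The eigenvalues of $A^{-*}A$ have modulus one, since $Ax=\lambda A^*x$ gives $x^*Ax=\lambda\,\overline{x^*Ax}$. If $W\succ0$, the eigenvalues of $WA$ have positive real parts. The matrix $A^{1/2}$ is positive definite, because

$$A^{-1/2}=\frac1\pi\int_0^\infty(A+tI)^{-1}t^{-1/2}\,dt.\tag{3}$$

**Fact 4.** Every matrix $N$ satisfies $\|e^N\|\le e^{\lambda_1(\operatorname{Re}N)}$.

**Fact 5.** For Hermitian $\Xi$ and $Z$, the maximum of $tr(U^*\Xi UZ)$ over unitary $U$ is $\sum_j\lambda_j(\Xi)\lambda_j(Z)$.

Now let $A$ be real and $k=\lfloor n/2\rfloor$. Its phases are $\pm\theta_1,\dots,\pm\theta_k$, where $\theta_1\ge\dots\ge\theta_k\ge0$, together with $0$ if $n$ is odd. Put

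$$\mu(A)=\exp\Big(\frac2\pi\sum_{j=1}^k\frac{\theta_j}{j}\Big).$$

From (2) and $\sum_j\big(\frac1{2j-1}-\frac1{2j}\big)=\log2$ we get

$$\mu(A)/e\le e^{m(A)}\le4\mu(A).\tag{4}$$

The real canonical form of a skew-symmetric matrix gives $A=\Gamma^tR\Gamma$ with $\Gamma$ real. Here $R$ is the direct sum of the plane rotations through $\theta_1,\dots,\theta_k$ and, if $n$ is odd, the block $1$. We call $R$ the *normal form* of $A$. It satisfies $\cos\theta\,I\preceq\operatorname{Re}R\preceq I$.

The *realification* of $B+iC$, with $B$ and $C$ real, is $\begin{bmatrix}B&-C\\C&B\end{bmatrix}$. A fixed unitary similarity turns it into $(B+iC)\oplus(B-iC)$. So realification respects products, adjoints, norms, spectral radii and the matrix functions used below. The realification of $e^{i\Phi}$ is orthogonally similar to the direct sum of the rotations through the angles $|\lambda_j(\Phi)|$.

For Hermitian $\Xi$, let $\widetilde\Xi$ be the Hermitian matrix with entries $\widetilde\Xi_{jl}=i\operatorname{sgn}(l-j)\,\Xi_{jl}$. The next lemma is the matrix form of an estimate of Gohberg and Krein [6, Chapter III]. We give the proof because we need its extremal case.

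**Lemma 2.** For Hermitian $\Xi$ we have $\lambda_1(\widetilde\Xi)\le\sum_jw_j\lambda_j(\Xi)$. Equality holds for some matrix unitarily similar to $\Xi$.

**Proof.** For a unit vector $x$ we have $x^*\widetilde\Xi x=tr(\Xi Z)$, where $Z_{lj}=i\operatorname{sgn}(l-j)x_l\bar x_j$. To bound the eigenvalues of $Z$ we may assume that all $x_l>0$, by a diagonal unitary similarity and continuity. Then $Z$ is $i$ times a real skew-symmetric matrix, so its spectrum is symmetric about $0$.

Given a vector $v$, put $y_l=\sum_{j\le l}x_jv_j-\sum_{j>l}x_jv_j$ for $0\le l\le n$. The map $v\mapsto y$ is a bijection onto the sequences with $y_n=-y_0$. The equation $Zv=tv$ becomes

$$t(y_l-y_{l-1})=ix_l^2(y_l+y_{l-1}),\qquad 1\le l\le n.\tag{5}$$

For $t>0$ this says that $y_l=y_{l-1}\exp\big(2i\arctan(x_l^2/t)\big)$. Hence the positive eigenvalues $t_1>t_2>\cdots$ are simple and are given by

$$\sum_l\arctan(x_l^2/t_j)=(j-\tfrac12)\pi,\qquad 1\le j\le n/2 .$$

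By concavity the left side is at most $n\arctan(1/(nt_j))$. Thus $t_j\le w_j$, with equality when all $x_l=n^{-1/2}$. Fact 5 gives

$$x^*\widetilde\Xi x\le\sum_{j\le n/2}t_j\big(\lambda_j(\Xi)-\lambda_{n+1-j}(\Xi)\big)\le\sum_jw_j\lambda_j(\Xi).$$

For the constant vector $x$, both inequalities become equalities after a suitable unitary similarity of $\Xi$. □

Let $Z_n$ denote the matrix $Z$ for the constant unit vector. By (5), it has the eigenvectors $(e^{il\xi})_{l=1}^n$ with eigenvalues $\frac1n\cot(\xi/2)$, where $\xi$ runs through the odd multiples of $\pi/n$ modulo $2\pi$.

Our lower bounds all come from the following lemma.

**Lemma 3.** Let $G(\zeta)$ be a matrix function that is holomorphic near the strip $0\le\operatorname{Re}\zeta\le1$ and bounded on it. Suppose that $G(0)=I$ and that $G(iy)$ is unitary for all real $y$. Then
$$\sup_y\,\log\|G(1+iy)\|\ge\lambda_1(\operatorname{Re}G'(0)).$$

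**Proof.** Call the supremum $s$. By the three lines theorem, $\log\|G(x)\|\le sx$ for $0\le x\le1$. As $x\downarrow0$, the left side equals $x\lambda_1(\operatorname{Re}G'(0))+O(x^2)$. □

## 3. Spectral Radius And Positive Definite Matrices

Horn and Steinberg [9] showed that the phases majorize the arguments of the eigenvalues. We need the stronger statement that they majorize the eigenvalues of $\operatorname{Im}\log A$.

**Lemma 4.** Let $A$ be positive definite and $\Xi=\operatorname{Im}\log A$. Then
$$\lambda_1(\Xi)+\dots+\lambda_r(\Xi)\le\phi_1+\dots+\phi_r\qquad(1\le r\le n),$$
with equality for $r=n$.

**Proof.** Fix $\alpha\in(-\pi/2,\pi/2)$. For $t\ge0$ the matrix $A(t)=A+te^{i\alpha}I$ is positive definite. Let $H(t)$ and $K(t)$ be as in Definition 1. By Rellich's theorem [12, II.6],
$$K(t)=U(t)\tan\Psi(t)\,U(t)^*,$$
where $U$ is unitary, $\Psi=\operatorname{diag}(\psi_j)$, and both are analytic in $t$. The $\psi_j(t)$ are the phases of $A(t)$ in some order, and we number them so that $\psi_j(0)=\phi_j$. The matrix $P=H^{-1/2}U(\cos\Psi)^{1/2}$, with columns $p_j(t)$, satisfies

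$$P^*A(t)P=e^{i\Psi},\qquad A(t)^{-1}=\sum_je^{-i\psi_j}p_jp_j^*.\tag{6}$$

Write $P'=PN$. Differentiating the first identity gives
$$N^*e^{i\Psi}+e^{i\Psi}N+e^{i\alpha}P^*P=i\Psi'e^{i\Psi}.$$
Multiply the $j$th diagonal entry by $e^{-i\psi_j}$ and take imaginary parts. The result is

$$\psi_j'=-\sin(\psi_j-\alpha)\,\|p_j\|^2.\tag{7}$$

By uniqueness for this differential equation, $\psi_j-\alpha\in(-\pi,\pi)$ never changes sign. It tends to $0$ as $t\to\infty$, because $A(t)/t\to e^{i\alpha}I$. Therefore
$$B_j=\int_0^\infty\sin(\psi_j-\alpha)\,p_jp_j^*\,dt$$
converges to a positive or negative semidefinite matrix, and (7) shows that $tr(B_j)=\phi_j-\alpha$.

The matrix $e^{-i\alpha}A$ has no eigenvalue in $(-\infty,0]$, so
$$\log A-i\alpha I=\log(e^{-i\alpha}A)=\int_0^\infty\Big(\frac{I}{1+t}-e^{i\alpha}A(t)^{-1}\Big)dt .$$
Taking imaginary parts and using (6), we get $\Xi-\alpha I=\sum_jB_j$. The trace of this identity gives the case $r=n$. For an orthogonal projector $E$ of rank $r$ the identity gives
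$$tr(E\Xi)\le r\alpha+\sum_j\max(\phi_j-\alpha,0).$$
With $\alpha=\phi_r$ the right side is $\phi_1+\dots+\phi_r$. Maximizing over $E$ completes the proof. □

We can now prove inequality (1).

**Theorem 5.** Every positive definite matrix satisfies $\|A\|\le\rho(A)\,e^{m(A)}$.

**Proof.** After a unitary similarity we may assume that $A$ is upper triangular. Then so is $N=\log A$. With $\Xi=\operatorname{Im}N$, a comparison of entries shows that
$$\operatorname{Re}N=\operatorname{diag}(\log|a_{jj}|)+\widetilde\Xi .$$
Fact 4 and Lemma 2 give
$$\log\|A\|\le\log\rho(A)+\sum_jw_j\lambda_j(\Xi).$$
Since the $w_j$ decrease, Lemma 4 and summation by parts bound the last sum by $m(A)$. □

**Corollary 6.** Let $A$ and $B$ be positive definite, and let $\theta=\theta(A)$.

(i) If all eigenvalues of $A$ have modulus one, then $\|A\|\le e^{m(A)}$ and $\operatorname{Re}A\succeq e^{-m(A)}\cos^2\theta\;I$.

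(ii) In general, $\operatorname{Re}B\preceq\rho(A^{-1}B)\,e^{m(A)+m(B)}\sec^2\theta\;\operatorname{Re}A$.

**Proof.** (i): Apply Theorem 5 to $A$ and $A^{-1}$, and use Fact 2.

(ii): After a unitary similarity, $V=A^{-1}B$ is upper triangular. The leading principal minors of $A$ are nonzero, so $A=LU$ with $L$ lower and $U$ upper triangular. Put $P=L^{-*}D$ with $D$ positive diagonal. Then $F=P^*AP=DUL^{-*}D$ is upper triangular, and we choose $D$ so that its diagonal entries have modulus one.

The matrix $F'=P^*BP=F\,(P^{-1}VP)$ is also upper triangular, with $\rho(F')=\rho(V)$. Theorem 5 gives $\operatorname{Re}F'\preceq\rho(V)e^{m(B)}I$, and (i) gives $I\preceq e^{m(A)}\sec^2\theta\operatorname{Re}F$. Combine these and undo the congruence. □

The sharpness of Theorem 5 is proved through square roots. For positive definite $M$ put
$$\kappa(M)=\max_{u\ne0}\frac{\operatorname{Re}u^*Mu}{\|M^{1/2}u\|^2}.$$

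**Theorem 7.** Let $A$ be positive definite, $m=m(A)$ and $\theta=\theta(A)$.

(i) For every $M$ congruent to $A$ and every vector $u$,
$$e^{-m}\cos^2\theta\,\|M^{1/2}u\|^2\le\operatorname{Re}u^*Mu\le e^m\|M^{1/2}u\|^2 .$$

(ii) With both suprema taken over the complex congruence class of $A$,
$$e^m\cos\theta\le\sup_M\kappa(M)\le\sup_F\frac{\|F\|}{\rho(F)}\le e^m .$$

**Proof.** Let $B=M^{1/2}$ and $F=B^{-*}MB^{-1}=B^{-*}B$. Then $F$ is congruent to $A$, and its eigenvalues have modulus one by Fact 3. Also $u^*Mu=(Bu)^*F(Bu)$. So (i) follows from Corollary 6(i), and

$$\kappa(M)=\|\operatorname{Re}F\|\le\|F\|/\rho(F).\tag{8}$$

In view of Theorem 5, only the first inequality in (ii) remains.

By Lemma 2 there is a Hermitian $\Phi$ with eigenvalues $\phi_j$ and $\lambda_1(\widetilde\Phi)=m$. For $S=\operatorname{diag}(s_j)\succ0$ put
$$M_\zeta=Se^{i\zeta\Phi}S,\qquad G(\zeta)=e^{i\zeta\Phi/2}\,S\,M_\zeta^{-1/2}.$$
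Let $\zeta=x+iy$. The matrix $M_\zeta$ is congruent to $e^{ix\Phi}$. Hence it is positive definite for $x$ near $[0,1]$, and congruent to $A$ for $x=1$. In particular $G$ is holomorphic near the strip, and $G(0)=I$. Moreover
$$\|e^{i\zeta\Phi/2}Su\|^2=u^*Se^{-y\Phi}Su,\qquad\operatorname{Re}M_\zeta=Se^{-y\Phi}\cos(x\Phi)S .$$
It follows that $G(iy)$ is unitary, and that for $0\le x\le1$

$$\|G(\zeta)\|^2\le\kappa(M_\zeta)\sec\theta\le e^{xm}\sec\theta .\tag{9}$$

So Lemma 3 applies.

The derivative $D$ of $M_\zeta^{1/2}$ at $0$ solves $SD+DS=iS\Phi S$. Therefore $G'(0)=\frac i2\Phi-DS^{-1}$ has the entries
$$G'(0)_{jl}=\frac i2\,\frac{s_l-s_j}{s_l+s_j}\,\Phi_{jl}.$$
Take $s_j=\tau^j$ and let $\tau\to\infty$. Then $G'(0)\to\frac12\widetilde\Phi$. Lemma 3 and the first inequality in (9) give $\sec\theta\,\sup_M\kappa(M)\ge e^m$. □

For real matrices and real congruences we lose only an absolute factor.

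**Corollary 8.** Let $A$ be real and positive definite. With $P$ ranging over the real nonsingular matrices,
$$\frac{\cos\theta}{3}\,\mu(A)\le\sup_P\frac{\|P^tAP\|}{\rho(P^tAP)}\le4\mu(A).$$
In particular, $\|A\|\le6\,n^{2\theta/\pi}\rho(A)$.

**Proof.** The upper bounds follow from Theorem 5, (4) and $\mu(A)\le(en/2)^{2\theta/\pi}$.

For the lower bound we may assume $n\ge2$. Let $A_0$ be the complex diagonal matrix of order $k$ with entries $e^{i\theta_1},e^{-i\theta_2},e^{i\theta_3},\dots$. Applying (2) with $k$ in place of $n$ gives
$$m(A_0)\ge\frac2\pi\sum_{r\le k/2}(\theta_{2r-1}+\theta_{2r})\Big(\frac1{2r-1}-\frac1k\Big)\ge\frac2\pi\sum_{j=1}^k\theta_j\Big(\frac1j-\frac1k\Big)\ge\log\mu(A)-1 .$$
Let $F$ be congruent to $A_0$ and scaled so that $\rho(F)=1$. Its realification, with a block $1$ added if $n$ is odd, is congruent to $A$ over the reals. It has the same norm and spectral radius as $F$. Now apply Theorem 7(ii) to $A_0$. □

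Next consider the system $w=Az+q$, and pivot on the diagonal positions $1,\dots,n$ in turn. After $r$ pivots the basic solution $z^r$ has $z^r_\alpha=-(A_{\alpha\alpha})^{-1}q_\alpha$ for $\alpha=\{1,\dots,r\}$, and its other coordinates vanish. Put $z^0=0$ and $d_r=z^r-z^{r-1}$. For Hermitian $A$ these steps obey the theorem of Pythagoras. In general we have the following.

**Corollary 9.** Let $A$ be positive definite, $m=m(A)$ and $z=z^n$. Then
$$e^{-m}\cos^2\theta\sum_r|d_r^*Ad_r|\le|z^*Az|\le e^m\sum_r|d_r^*Ad_r| .$$
No constant smaller than $e^m\cos\theta$ can replace $e^m$ on the right for all $q$ and all matrices in the complex congruence class of $A$.

**Proof.** By continuity in $q$, assume that the $r$th coordinate of $d_r$ is nonzero for each $r$. Let $y_r=|d_r^*Ad_r|^{1/2}$, and let $P$ be the nonsingular matrix with columns $d_r/y_r$. The first $r-1$ coordinates of $Ad_r$ vanish, so $d_j^*Ad_r=0$ for $j<r$. Hence $F=P^*AP$ is lower triangular with diagonal entries of modulus one. Since $z=Py$, both inequalities follow from Corollary 6(i).

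For the last statement, bring the matrix $F$ of (8) to lower triangular form by a unitary similarity. For this matrix and $q=-Fy$, with $y$ arbitrary, the step $d_r$ is $y_r$ times the $r$th unit vector. So any admissible constant is at least $\|\operatorname{Re}F\|=\kappa(M)$, and Theorem 7(ii) applies. □

## 4. SDLCP And Phases

Let $\mathcal S^n$ be the space of real symmetric matrices, and let $A$ be real and positive definite. Given $Q\in\mathcal S^n$, the problem $SDLCP(Q,L_A)$ asks for $X\in\mathcal S^n$ such that
$$X\succeq0,\qquad Y=AXA^t+Q\succeq0,\qquad XY=0 .$$
By [2, Theorems 17 and 18] it has exactly one solution $X(Q)$. The ranks of $X$ and $Y$ are the numbers of negative and of positive eigenvalues of $Q$, respectively.

The quadratic equation obtained in [2] is of Riccati type. Such equations are classically solved by invariant subspaces and the matrix sign function [8, 16]. Here that method gives the following formula.

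**Proposition 10.** The range of $X(Q)$ is the invariant subspace of $T=A^{-1}Q$ belonging to the eigenvalues with negative real part. If $P$ is the orthogonal projector onto this subspace and $^+$ denotes the Moore–Penrose inverse, then
$$X(Q)=-(PAP)^+\,Q\,(PA^tP)^+ .$$

**Proof.** Write $X=UU^t$ and $Y=VV^t$, with $U$ and $V$ of full column rank. Since $T=A^{-1}Y-XA^t$, we have $TU=-U(U^tA^tU)$. So the range of $X$ is invariant, and the eigenvalues of $T$ on it have negative real parts.

On the quotient by this range, $T$ acts as $A^{-1}Y$. The nonzero eigenvalues of $A^{-1}Y$ are those of the positive definite matrix $V^tA^{-1}V$. This proves the first statement. Finally, $PYP=0$ reads $(PAP)X(PA^tP)=-PQP$, and $PAP$ is invertible on the range of $P$. □

If $T$ has no eigenvalue on the imaginary axis, let $E_+$ and $E_-$ be its invariant subspaces for the right and left half planes. The matrix $\operatorname{sign}(T)$ equals $\pm I$ on $E_\pm$. For positive definite $A$, let $\|\cdot\|_A$ be the operator norm induced by the inner product $x^*(\operatorname{Re}A)y$.

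For $T=A^{-1}Q$ with $Q\in\mathcal S^n$ nonsingular and indefinite, $E_-$ and $E_+$ are the ranges of $X(Q)$ and $X(-Q)$. If $\gamma$ is the least angle between them in this inner product, then $\|\operatorname{sign}(T)\|_A=\cot(\gamma/2)$. So the next theorem says how close these two ranges can come.

**Theorem 11.** Let $A$ be positive definite.

(i) For every nonsingular Hermitian $Q$, the matrix $A^{-1}Q$ has no eigenvalue on the imaginary axis, and
$$\|\operatorname{sign}(A^{-1}Q)\|_A\le e^{m(A)}\sec\theta .$$

(ii) If $A$ is real and $Q$ ranges over the nonsingular members of $\mathcal S^n$, then
$$\tfrac13\sqrt{\cos\theta}\;\mu(A)\le\sup_Q\|\operatorname{sign}(A^{-1}Q)\|_A\le4\sec\theta\;\mu(A).$$

**Proof.** (i): Let $T=A^{-1}Q$. Then $QT+T^*Q=2Q\operatorname{Re}(A^{-1})Q\succ0$. So $x(t)^*Qx(t)$ is strictly increasing along every nonzero solution of $x'=Tx$. This excludes eigenvalues on the imaginary axis. Letting $t\to\mp\infty$ shows that the form $x^*Qx$ is positive on $E_+$ and negative on $E_-$.

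Put $\Sigma=\operatorname{sign}(T)$. For $u\in E_+$ and $v\in E_-$,
$$\operatorname{Re}\,(u+v)^*Q\Sigma(u+v)=u^*Qu-v^*Qv .$$
Thus $Q\Sigma$ is positive definite. By Fact 3, the eigenvalues of
$$(Q\Sigma)^{-*}(Q\Sigma)=Q^{-1}\Sigma^*Q\Sigma=(A^*)^{-1}(\Sigma^*A^*\Sigma)$$
have modulus one. Here the last equality holds because $\Sigma^*$ commutes with $T^*=QA^{-*}$. Corollary 6(ii), applied to the congruent matrices $A^*$ and $\Sigma^*A^*\Sigma$, now gives
$$\Sigma^*(\operatorname{Re}A)\Sigma\preceq e^{2m(A)}\sec^2\theta\,\operatorname{Re}A .$$

(ii): The upper bound follows from (i) and (4). The supremum is unchanged by real congruences of $A$. Since $\cos\theta\,I\preceq\operatorname{Re}R\preceq I$ for the normal form $R$, it is enough to prove that

$$\sup_Q\|\operatorname{sign}(R^{-1}Q)\|\ge\mu(A)/e .\tag{10}$$

This is trivial if $k\le1$. Otherwise let $p$ be the largest even integer not exceeding $k$. Let $\Phi$ be Hermitian of order $p$ with eigenvalues $\theta_1,-\theta_2,\dots,\theta_{p-1},-\theta_p$. Let $D=\operatorname{diag}(q_j)$ with $q_j=(-\tau)^j$ and $\tau>1$, and put
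$$J=\operatorname{sign}(D),\qquad G(\zeta)=J\operatorname{sign}\big(e^{-i\zeta\Phi/2}De^{-i\zeta\Phi/2}\big).$$

For $\zeta=x+iy$, the argument of the sign function is unitarily similar to $e^{-ix\Phi}D_y$, where $D_y=e^{y\Phi/2}De^{y\Phi/2}$ is Hermitian and nonsingular. By (i), $G$ is holomorphic near the strip and bounded on it. Also $G(0)=I$ and $G(iy)$ is unitary.

Realify $e^{i\Phi}$ and $D_y$, and take $Q$ to be the identity on the remaining blocks of $R$. This shows that the left side of (10) is at least $\|G(1+iy)\|$ for every $y$. By Lemma 3 its logarithm is therefore at least $\lambda_1(\operatorname{Re}G'(0))$.

The divided difference formula for the derivative of a matrix function [8, Chapter 3] gives $G'(0)_{jl}=0$ when $j-l$ is even, and
$$G'(0)_{jl}=i\,\frac{q_l+q_j}{q_l-q_j}\,\Phi_{jl}\quad\text{when } j-l\text{ is odd}.$$
As $\tau\to\infty$, this matrix tends to $\frac12(\widetilde\Phi-J\widetilde\Phi J)$. The quadratic form of the limit at the constant unit vector is $tr(\Phi Z')$, where $Z'=\frac12(Z_p-JZ_pJ)$.

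Since $p$ is even, $J$ maps the eigenvector of $Z_p$ with frequency $\xi$ to the one with frequency $\xi+\pi$. So the eigenvalues of $Z'$ are
$$\frac{\cot(\xi/2)+\tan(\xi/2)}{2p}=\frac1{p\sin\xi},$$
with $\xi$ an odd multiple of $\pi/p$. They are symmetric about $0$, and for $r\le p/2$ the $r$th largest is at least $1/(\pi r)$. By Fact 5 we can choose $\Phi$ so that
$$tr(\Phi Z')\ge\frac2\pi\sum_{r\le p/2}\frac{\theta_{2r-1}+\theta_{2r}}{2r}\ge\log\mu(A)-\sum_{j=1}^k\frac{(-1)^{j-1}}j\ge\log\mu(A)-1 .$$
This proves (10). □

Theorem 11 also determines, within a logarithm, the sensitivity of the problem for each individual $A$. Let $\Lambda(A)$ be the least constant such that $\|X(Q)-X(Q')\|\le\Lambda(A)\|Q-Q'\|$ for all $Q,Q'\in\mathcal S^n$.

**Theorem 12.** Let $A$ be real with $aI\preceq\operatorname{Re}A\preceq bI$, where $a>0$. Then
$$\frac{\cos^3\theta}{20\,b^2}\,\mu(A)\le\Lambda(A)\le\frac{30\,(1+\log n)}{a^2\cos^3\theta}\,\mu(A).$$

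**Proof.** Write $A=\Gamma^tR\Gamma$, so that $aI\preceq\Gamma^t\Gamma\preceq b\sec\theta\,I$. The substitution
$$(X,Y,Q)\mapsto(\Gamma X\Gamma^t,\ \Gamma^{-t}Y\Gamma^{-1},\ \Gamma^{-t}Q\Gamma^{-1})$$
turns the problem for $A$ into the problem for $R$. Hence $b^{-2}\cos^2\theta\,\Lambda(R)\le\Lambda(A)\le a^{-2}\Lambda(R)$. With $\mu=\mu(A)$ and $\ell=1+\log n$, it remains to show that
$$\mu\cos\theta/20\le\Lambda(R)\le30\,\ell\mu\sec^3\theta .$$

*Upper bound.* We first claim that, for real matrices $Z$, $C$, $W\succ0$ and $W'\succ0$,

$$RZR^t+WZW'=C\quad\Longrightarrow\quad\|Z\|\le30\,\ell\mu\sec^3\theta\,\|C\| .\tag{11}$$

By homogeneity it suffices to show that $\|C\|\le\ell^{-1}\cos\theta$ implies $\|Z\|\le30\mu\sec^2\theta$. Put
$$\hat A=\begin{bmatrix}R&-CR\\0&R\end{bmatrix},\qquad\hat Q=\begin{bmatrix}W&0\\0&-W'^{-1}\end{bmatrix}.$$

For a complex unit vector $v$, the number $v^*(R\oplus R)v$ has real part at least $\cos\theta$ and modulus at most $1$. It differs from $v^*\hat Av$ by at most $\cos\theta/(2\ell)$. Hence
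$$\tfrac12\cos\theta\,I\preceq\operatorname{Re}\hat A\preceq\tfrac32I,\qquad\sec\theta(\hat A)\le3\sec\theta .$$
By Fact 1, corresponding phases of $\hat A$ and $R\oplus R$ differ by at most $\arcsin(1/(2\ell))\le\pi/(6\ell)$. Therefore $\mu(\hat A)\le e^{1/3}\mu(R\oplus R)\le2e^{1/3}\mu$.

The matrix $\hat T=\hat Q^{-1}\hat A$ satisfies
$$\hat T\begin{bmatrix}I\\0\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}W^{-1}R,\qquad\hat T\begin{bmatrix}Z\\I\end{bmatrix}=-\begin{bmatrix}Z\\I\end{bmatrix}W'R .$$
By Fact 3,
$$\operatorname{sign}(\hat A^{-1}\hat Q)=\operatorname{sign}(\hat T)=\begin{bmatrix}I&-2Z\\0&-I\end{bmatrix}.$$
Apply Theorem 11(ii) and pass from $\|\cdot\|_{\hat A}$ to the spectral norm. We obtain
$$2\|Z\|\le\sqrt{3\sec\theta}\cdot12\sec\theta\cdot2e^{1/3}\mu\le60\,\mu\sec^2\theta ,$$
which proves (11).

Now let $(X,Y)$ be the complementary pair for $Q$. For $\eta>0$ put
$$X_\eta=\tfrac12\Big(X-Y+\big((X-Y)^2+4\eta^2I\big)^{1/2}\Big)\succ0,\qquad Q_\eta=\eta^2X_\eta^{-1}-RX_\eta R^t .$$
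Then $\eta^2X_\eta^{-1}=X_\eta-X+Y$. As $\eta\to0$ we have $X_\eta\to X$ and $Q_\eta\to Q$. Define $X'_\eta$ and $Q'_\eta$ from $Q'$ in the same way. The equation in (11) holds with
$$Z=X_\eta-X'_\eta,\quad W=\eta X_\eta^{-1},\quad W'=\eta X_\eta'^{-1},\quad C=Q'_\eta-Q_\eta .$$
Letting $\eta\to0$ gives the upper bound.

*Lower bound.* Let $Q$ be nonsingular, with complementary pair $(X,Y)$. Write $\operatorname{sign}(R^{-1}Q)=I-2\Pi$. By Proposition 10, $\Pi X=X$ and $Y\Pi=0$. Since $\Pi$ commutes with $R^{-1}Q=R^tY-XR^t$, we get $\Pi R^tY=XR^t(I-\Pi)$. Consequently the symmetric matrices
$$\dot X=\Pi R^t+R\Pi^t,\qquad\dot Y=-R^t(I-\Pi)-(I-\Pi)^tR$$
satisfy

$$\dot XY+X\dot Y=0,\qquad\dot Y-R^t\dot XR=-(R+R^t).\tag{12}$$

The ranks of $X$ and $Y$ add up to $n$. So in a suitable orthonormal basis $X=X_1\oplus0$ and $Y=0\oplus Y_2$, with $X_1,Y_2\succ0$. Put $B=X_1^{-1}\dot X_{12}$. The first equation in (12) says that $\dot X_{22}=0$, $\dot Y_{11}=0$ and $\dot Y_{12}=-BY_2$. Hence for small $s$ the matrices
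$$X_s=\begin{bmatrix}I\\sB^t\end{bmatrix}(X_1+s\dot X_{11})\begin{bmatrix}I&sB\end{bmatrix},\qquad Y_s=\begin{bmatrix}-sB\\I\end{bmatrix}(Y_2+s\dot Y_{22})\begin{bmatrix}-sB^t&I\end{bmatrix}$$
form a complementary pair, with derivatives $\dot X$ and $\dot Y$ at $s=0$.

Now $X_s$ solves the SDLCP for the matrix $R^t$ and the data $Y_s-R^tX_sR$. Also $R^t$ is orthogonally similar to $R$. The second equation in (12) therefore gives $\|\dot X\|\le2\Lambda(R)$.

Choose a unit vector $x$ such that $u=\Pi x$ has norm $\|\Pi\|$. Then
$$u^t(R^t\dot XR)x=u^tRu+u^tRx\ge\cos\theta\,\|u\|^2-\|u\| ,$$
so $\cos\theta\,\|\Pi\|\le2\Lambda(R)+1$. Moreover $\Lambda(R)\ge1$, since $X(-I)=I$ and $X(0)=0$. Hence $\cos\theta\,\|I-2\Pi\|\le7\Lambda(R)$. By (10), $\Lambda(R)\ge\mu\cos\theta/(7e)$, and $7e<20$. □

The logarithm cannot be removed from the upper bound. For $A=I$ we have $\mu=1$ and $X(Q)=(|Q|-Q)/2$, whose Lipschitz constant is of order $\log n$ [3]. We do not determine how much of this factor is needed for other matrices.

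## 5. Square Roots And Coercive Forms

Let $V$ be a separable complex Hilbert space and $\mathfrak a$ a bounded coercive sesquilinear form on it. We give $V$ the equivalent norm $\|u\|_V^2=\operatorname{Re}\mathfrak a(u,u)$. Then
$$\mathfrak a(u,v)=\langle(I+iK)u,v\rangle_V$$
with $K$ bounded and self-adjoint.

An *ambient space* is a Hilbert space $\mathcal H$ in which $V$ is densely and continuously embedded. It determines an invertible m-sectorial operator $M$ by $\langle Mu,v\rangle_{\mathcal H}=\mathfrak a(u,v)$, and formula (3) holds for $M$ [12, V.3 and VI.2]. The *square root property* says that the domain $D(M^{1/2})$ equals $V$.

The *Matsaev ideal* consists of the compact operators whose singular values satisfy $\sum_js_j/j<\infty$.

In finite dimensions, changing the ambient inner product replaces the matrix of $M$ by an arbitrary congruent matrix. So Theorem 7 leads to the following criterion.

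**Theorem 13.** For $V$, $\mathfrak a$ and $K$ as above, the following conditions are equivalent:

(i) The square root property holds in every ambient space.

(ii) There is a real number $c$ such that $K-cI$ belongs to the Matsaev ideal.

**Proof.** Assume (ii). Let $s_j$ be the singular values of $K-cI$ and put $\omega=\frac4\pi\sum_js_j/(2j-1)$. Fix $\mathcal H$, and choose increasing finite-dimensional subspaces $V_r$ whose union is dense in $V$. Let $M_r$ be the operator of $\mathfrak a$ on $V_r$ with the inner product of $\mathcal H$. Let $P_r$ be the $\mathcal H$-orthogonal projector onto $V_r$.

The phases of $M_r$ are the arctangents of the eigenvalues of the compression of $K$ to $V_r$. With $n=\dim V_r$, the min-max principle gives $\phi_j-\phi_{n+1-j}\le2s_j$ for $j\le n/2$. Hence $m(M_r)\le\omega$ by (2), and Theorem 7(i) gives
$$\|M_r^{-1/2}P_rf\|_V\le e^{\omega/2}\|f\|_{\mathcal H}\qquad(f\in\mathcal H).$$

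For $t\ge0$, the vector $(M_r+t)^{-1}P_rf$ is the Galerkin approximation to $(M+t)^{-1}f$, and it converges to that vector by Céa's lemma. Its norm in $\mathcal H$ is at most $\|f\|_{\mathcal H}/(\delta+t)$, for some $\delta>0$ independent of $r$. By (3) and dominated convergence, $M_r^{-1/2}P_rf\to M^{-1/2}f$ in $\mathcal H$. Weak compactness in $V$ now shows that $D(M^{1/2})\subset V$, with
$$\|u\|_V\le e^{\omega/2}\|M^{1/2}u\|_{\mathcal H}.$$
The same holds for $M^*$, which comes from the adjoint form.

The reverse inclusion follows by the duality argument of Lions and Kato. Let $u\in V$ and $g\in D(M^{*1/2})$, and put $v=(M^*)^{-1/2}g\in D(M^*)$. Then
$$|\langle u,M^{*1/2}g\rangle_{\mathcal H}|=|\mathfrak a(u,v)|\le\|I+iK\|\,e^{\omega/2}\|u\|_V\|g\|_{\mathcal H}.$$
Hence $u\in D(M^{1/2})$, and (i) holds.

Now assume that (ii) fails. We shall construct mutually orthogonal subspaces $V_1,V_2,\dots$ that reduce $K$. Each will carry an equivalent inner product, chosen so that the resulting operators $M_r$ satisfy $\kappa(M_r)\to\infty$.

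**Case 1.** $K-cI$ is compact for some real $c$.

Its positive or its negative part lies outside the Matsaev ideal. The two cases are symmetric, so suppose it is the positive part. Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $K$ above $c$, and put $\psi_j=\arctan\tau_j-\arctan c$. Then $\psi_j\downarrow0$, and $\sum_j\psi_{N+j}/j=\infty$ for every $N$.

On the span of the eigenvectors numbered $N+1,\dots,N+n$, the form has
$$m=\sum_{j\le n/2}w_j(\psi_{N+j}-\psi_{N+n+1-j}).$$
By (2) and Fatou's lemma, this tends to infinity with $n$. So we can choose disjoint finite groups of eigenvectors whose spans $V_r$ have $m\to\infty$. Since $\theta\le\arctan\|K\|$ on each of them, Theorem 7(ii) supplies the inner products.

**Case 2.** $K-cI$ is not compact for any real $c$.

Then the essential spectrum of $K$ contains two points $c_+>c_-$. By (2), the matrices $A_r=(1+ic_+)I_r\oplus(1+ic_-)I_r$ have $m(A_r)\to\infty$. Theorem 7(ii) gives inner products on $\mathbb C^{2r}$ for which the values of $\kappa$ tend to infinity. These values are unchanged on passing to $\mathbb C^{2r}\otimes\ell^2$. For a fixed equivalent inner product, $\kappa$ depends continuously on the form. So there are $\varepsilon_r>0$ such that a perturbation of $A_r\otimes I$ of norm at most $\varepsilon_r$ reduces $\kappa$ by at most half.

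By the spectral theorem there are mutually orthogonal nonzero reducing subspaces $E_j^\pm$, $j\ge1$, such that the norm of $K-c_\pm I$ on $E_j^\pm$ tends to $0$. Grouping them gives mutually orthogonal infinite-dimensional reducing subspaces $V_r^\pm$ on which that norm is at most $\varepsilon_r$. Identify each $V_r^\pm$ unitarily with $\mathbb C^r\otimes\ell^2$. Then $V_r=V_r^+\oplus V_r^-$ has the required inner product.

In both cases, rescaling an inner product does not change $\kappa$. So we may assume that each new norm is at most $\|\cdot\|_V$. Let $\mathcal H$ be the Hilbert sum of the spaces $V_r$ with their new norms and of their common orthogonal complement with its old norm. This is an ambient space, and $M$ restricts to $M_r$ on $V_r$.

If $D(M^{1/2})\subset V$, then $M^{-1/2}:\mathcal H\to V$ is bounded by the closed graph theorem. This contradicts $\kappa(M_r)\to\infty$. Thus (i) fails. □
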